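\documentclass{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{claim}[1][Claim]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\noise}{\mathcal{N}}

\title{Inference with One Joint Model\\ for All Discriminative Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a family of joint densities is incorrect, its best member depends
on which variable is predicted and which variables are observed. One
seems forced to choose between a single model that compromises between
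these tasks and separate discriminative models that contradict each
other. We show that statistically there is no such choice. Given $N$
models, any weighted collection of prediction tasks, and $n$
observations from an arbitrary distribution, we construct one joint
distribution whose conditionals match the best model of each task. The
expected shortfall, averaged over tasks with no credit for doing better
elsewhere, is $(\log N)/n$ up to logarithmic factors in $n$ and the
number of classes. This is the optimal rate for a single task. It does
not depend on the number of tasks, the dimension, or the incorrectness
of the family. We also give a prior under which the standard generative
posterior is nearly optimal for all targets and all patterns of missing
values at once, at a slower rate. Coherence does have two costs. The
worst task must pay the logarithm of the number of tasks, and the joint
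model cannot be queried efficiently if one-way functions exist.
\end{abstract}

\section{Introduction}

We want to answer many conditional questions about the same data, using
a model family that we know to be wrong. A question, or \emph{task},
names a class variable $c$ and covariates $x$, and asks for
$p(c\mid x)$. Missing values already produce many tasks, since each
pattern of observed variables defines a different $x$.

For one task, Saloj\"arvi, Puolam\"aki, Savia and Kaski \cite{Salojarvi08}
argue for the \emph{discriminative posterior}, in which the conditional
likelihood replaces the joint likelihood. They keep a joint model
because it can be marginalized over whatever is missing. These two aims
conflict. Their fifth axiom ties the posterior to one utility, and under
an incorrect family different tasks prefer different parameters. They
conclude that each utility needs its own learning scheme. They also hold
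that ordinary Bayesian inference in an enlarged family, as in
\cite{Lasserre06}, is justified only if that family contains the truth.

Two practices have resulted. One fits a single model to the average loss
over tasks \cite{Greiner97}, as the missing-data posterior of
\cite{Salojarvi08} does. Its answers are coherent, that is, they are
conditionals of one joint distribution, but each may be worse than it
needs to be. The other fits every conditional separately
\cite{Heckerman00} and gives up coherence. Incompatible conditionals can
afterwards be projected onto a joint distribution \cite{Arnold98,Wu26}.
The projection is chosen for closeness to the given conditionals, which
does not protect their accuracy.

We show that both properties can be had if the answer may leave the
family. The true distribution has both, but learning it can take
exponentially many observations. We need only about as many as one task
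needs.

The closest earlier result is that of Chernov and Vovk \cite{Chernov09}.
Using defensive forecasting \cite{Levin76,Vovk05}, they make one
\emph{sequence} of forecasts compete with many experts under many proper
losses; see \cite{Farina26} for generative forecasts of this kind. Such
a cumulative bound allows every forecast in the sequence to be bad on
many tasks, because gains at one time cancel losses at another. The
cancellation is a real obstacle even for one task \cite{Audibert07}. The
remedy in \cite{Hoeven23} averages the forecasts, which fails for
conditionals of joint distributions (Section~\ref{sec:why}).
Omnipredictors and outcome indistinguishable predictors
\cite{Gopalan22,Dwork21} serve many losses, but for a fixed choice of $c$
and $x$. The boosting argument used to construct them can be adapted to
joint distributions, with a number of rounds that grows with the
dimension. Our main new step is a proof that suitably tested forecasts
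are \emph{individually} good at almost all times, at the fast rate. To
our knowledge, no dimension-free guarantee for a single joint
distribution was known.

Section 2 gives the definitions and Section 3 the main theorem. Section 4
treats missing values and the standard posterior. Section 5 shows by
examples what cannot be improved. The longer proofs are in the Appendix.

\section{Aims and Definitions}

Our starting point and our result are the following two claims.
\begin{claim}[Well-known]
For one task and $N$ models, the predictions of the discriminative
posterior, averaged over sample sizes, come within $(\log N)/n$ of the
best model in expectation \cite{Barron87,Audibert07}.
\end{claim}
\begin{claim}[New]
Up to logarithmic factors, the conditionals of one joint distribution
achieve this rate on average over arbitrarily many tasks, each task being
compared with its own best model.
\end{claim}

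\subsection{Setup}

The data $D=(r_1,\dots,r_n)$, $n\ge4$, are i.i.d.\ from an arbitrary
distribution $P$ on a set $R$. As in the proofs of \cite{Salojarvi08},
we take $R$ to be finite. Theorem~\ref{th:main} does not involve $|R|$,
so continuous covariates may be discretized as finely as desired.

A \emph{joint model} is a strictly positive distribution on $R$. The
model family consists of $N$ joint models $p_\theta$, with a prior
$\pi(\theta)>0$.

A \emph{task} $T$ is a pair of functions on $R$: a class
$c_T(r)\in\{1,\dots,M\}$, $M\ge2$, and a covariate $x_T(r)$. There are
finitely many tasks, with weights $\mu(T)>0$ that sum to one. A joint
model $q$ induces a conditional distribution $q_T(c\mid x)$. We
abbreviate $q_T(c_T(r)\mid x_T(r))$ to $q_T(r)$, and similarly for other
functions of $(c,x)$.

Logarithms are natural unless a base is shown. We write $\E_P$ for the
expectation over a new observation, and $\E$ for the expectation over the
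data and the random choices of the method.

\subsection{Utilities}

The error of $q$ on task $T$ is the divergence called $K_{COND}$ in
\cite{Salojarvi08},
\[
K_T(q)=\E_P\log\frac{P_T(r)}{q_T(r)} .
\]
Its \emph{shortfall} is
\[
\exc_T(q)=\Big[K_T(q)-\min_\theta K_T(p_\theta)\Big]_+ ,
\qquad [a]_+=\max(a,0).
\]
The minimum is taken separately for each task. Because of the positive
part, success on one task or one draw of $q$ cannot hide failure on
another.

\subsection{Why averaging does not work}
\label{sec:why}

The function $K_T$ is not convex in $q$. Let $x$ be a fair bit. Suppose
that $q_1$ predicts $c$ correctly at $x=0$ and badly at $x=1$, and puts
almost all its mass on $x=1$. Let $q_2$ do the opposite. Then
$(q_1+q_2)/2$ predicts badly at both values of $x$, with nearly twice the
error of either model. Geometric averages do not commute with
marginalization, and averages taken task by task need not be coherent.
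We shall therefore select a forecast rather than average.

\section{Derivation of the Shared Posterior}

We construct from the data a distribution over joint models, which we
call the \emph{shared posterior}. It does not depend on the order of the
observations. One draw $\hat q$ from it is used for all tasks.

\begin{theorem}[Shared posterior]
\label{th:main}
There is an absolute constant $C$ such that, for every $P$ and every
distribution $\nu$ on pairs $(T,\theta)$, a draw $\hat q$ from the shared
posterior satisfies
\begin{equation}
\label{eq:main}
\E\sum_{T,\theta}\nu(T,\theta)\big[K_T(\hat q)-K_T(p_\theta)\big]_+
\le \frac{C\log^2 n\,\log(nM)}{n}
\big(\KL(\nu\,\|\,\mu\otimes\pi)+\log n\big).
\end{equation}
In particular, under the uniform prior,
\begin{equation}
\label{eq:avg}
\E\sum_T\mu(T)\,\exc_T(\hat q)\le
\frac{C\log^2 n\,\log(nM)\,\log(nN)}{n}.
\end{equation}
In addition, for every $T$ and $\theta$,
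\begin{equation}
\label{eq:signed}
\E K_T(\hat q)-K_T(p_\theta)\le\frac1n\log\frac{30}{\mu(T)\pi(\theta)}.
\end{equation}
\end{theorem}

Inequality (\ref{eq:avg}) is the case of (\ref{eq:main}) in which $\nu$
draws $T$ from $\mu$ and pairs it with its best model. A point mass $\nu$
bounds the shortfall of any one task, with $\log(nN/\mu(T))$ in place of
$\log(nN)$. Inequality (\ref{eq:signed}) is essentially the bound of
\cite{Chernov09}; the new statements are (\ref{eq:main}) and
(\ref{eq:avg}).

The proof uses the models only through their conditionals
$p_{\theta,T}$, and these need not be compatible. Thus any separately
trained positive predictors, one for each task, can be replaced by one
joint model with almost no loss of accuracy. This is the case $N=1$.

\subsection{Construction}

Put the observations in random order. Before seeing $r_t$ we announce a
joint model $q_t$, and a number of strategies bet against it. A strategy
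starts with capital 1 and multiplies it by a payoff $X_t(r_t)>0$ at
step $t$.

Put $b=\log(nM)$ and $\eta=1/(2b)\le1/4$. Fix a pair $(T,\theta)$ and
define the smoothed conditionals
\[
g_0=\Big(1-\frac1n\Big)p_{\theta,T}+\frac1{nM},\qquad
g_t=\Big(1-\frac1n\Big)q_{t,T}+\frac1{nM},
\]
whose values lie in $[e^{-b},1]$. For $0\le s,u\le t$ let
\[
\rho_t^{s,u}(c,x)=\eta\log\frac{g_s(c\mid x)}{g_u(c\mid x)}
-\log\sum_{c'}g_t(c'\mid x)
\Big(\frac{g_s(c'\mid x)}{g_u(c'\mid x)}\Big)^{\eta}.
\]
Then $|\rho_t^{s,u}|\le1$ and $\sum_c g_t\,e^{\rho_t^{s,u}}=1$ for each
$x$. To \emph{back $s$ against $u$} at step $t$ means to take the payoff
\[
X_t=1+\tfrac13\big(e^{\rho_t^{s,u}}-1\big).
\]
For every interval $I\subseteq\{1,\dots,n\}$ we use the following
strategies. Their payoff is 1 outside $I$.
\begin{enumerate}
\item At each $t\in I$, back $0$ against $t$.
\item For a fixed lag $1\le j<\min I$: at each $t\in I$, back $t-j$
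against $t$.
\item For a fixed $0\le s\le\min I$: at each $t\in I$, back $s$ against
$\min I$.
\end{enumerate}
The first bets that the model is better than the current forecast. The
second bets that a recent change of forecast was a mistake. The third
keeps testing a disagreement between two old forecasts. There are at
most $2n^3$ of these interval strategies. Two more play at every step:
\begin{enumerate}
\item[4.] $X_t=g_t/q_{t,T}$, which controls the effect of smoothing.
\item[5.] $X_t=p_{\theta,T}/q_{t,T}$, which gives (\ref{eq:signed}).
\end{enumerate}
Give weight $1/3$ to each of the last two, and divide the remaining third
equally among the interval strategies. Let $W^{T,\theta}$ be the weighted
final capital. The forecasts are chosen by
Proposition~\ref{pr:forecast} below. Finally, $\hat q=q_\tau$, where
$\tau$ is uniform on $\{1,\dots,n\}$.

\subsection{Outline of the proof}

The proof has three steps, each carried out in the Appendix. The first is
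the standard fixed-point step of defensive forecasting.

\begin{proposition}[The bets do not win]
\label{pr:forecast}
Each $q_t$ can be chosen as a function of $r_1,\dots,r_{t-1}$ so that,
for all data,
$\sum_{T,\theta}\mu(T)\pi(\theta)W^{T,\theta}\le10$.
\end{proposition}

The second step passes from the data to the true distribution. For the
fixed pair $(T,\theta)$ put
\[
\Delta_t=\E_P\log\frac{g_0(r)}{g_t(r)},\qquad
J(t,s)=-\frac1\eta\,\E_P\log\sum_c g_t(c\mid x)^{1-\eta}g_s(c\mid x)^{\eta},
\]
where $x=x_T(r)$. Here $\Delta_t$ is the excess error of the smoothed
forecast. The R\'enyi divergence $J(t,s)$ measures how far the forecast
has moved. It is nonnegative by H\"older's inequality, and $J(t,t)=0$.

\begin{proposition}[Capital bounds divergence]
\label{pr:population}
There is a random variable $Y\ge0$ with $\E Y=1$ for which the following
holds. Put
\[
\ell=\log\big(12n^6(1+Y)(1+W^{T,\theta})\big),\qquad B=6b\ell .
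\]
For every interval $I=\{u,\dots,u+k-1\}\subseteq\{1,\dots,n\}$,
\begin{align}
\sum_{t\in I}\Delta_t&\le B, \label{eq:A}\\
\sum_{t\in I}\big(\Delta_t-\Delta_{t-j}+J(t,t-j)\big)&\le B
&&(1\le j<u), \label{eq:B}\\
k(\Delta_u-\Delta_s)&\le B+9\sum_{j=1}^{k-1}J(u+j,u)
&&(0\le s\le u). \label{eq:C}
\end{align}
\end{proposition}

The third step removes the cancellation from (\ref{eq:A}).

\begin{proposition}[Almost every forecast is good]
\label{pr:individual}
Let $B>0$, $\Delta_0=0$, $|\Delta_t|\le B$ and $J(t,s)\ge0$ be any
numbers satisfying (\ref{eq:A})--(\ref{eq:C}). Then
\[
\sum_{t=1}^n[\Delta_t]_+\le37B(1+\log n)(1+\log_2 n).
\]
\end{proposition}

The idea is as follows. Suppose that the best forecast so far has beaten
the model by $\sigma$. By (\ref{eq:C}), a later forecast can be worse
than the model only if the forecasts move during the next $B/\sigma$
steps. By (\ref{eq:B}), movement must lower the error. The error can fall
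by only about $\sigma$ before the record doubles, and the record can
double only $\log_2 n$ times.

\section{Missing Data and the Standard Posterior}

Now let $R=\{1,\dots,M\}^d$. A \emph{coordinate task} predicts one
variable from a subset of the others. There are $m=d2^{d-1}$ such tasks,
covering classification and imputation under every missingness pattern.

\subsection{Incomplete training data}

\begin{claim}[New]
With values missing completely at random, each task is learned at the
rate given by its own available cases.
\end{claim}

Suppose that the patterns of observed variables are i.i.d.\ with a known
distribution, and independent of the data values. Let $\omega_T>0$ be the
probability that all variables of task $T$ are observed. No record needs
to be complete.

\begin{theorem}
\label{th:missing}
For any weighted set of coordinate tasks, there is a shared posterior
computed from the incomplete records for which (\ref{eq:main}) holds,
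with $\nu(T,\theta)$ replaced by $\omega_T\,\nu(T,\theta)$ on the
left-hand side.
\end{theorem}

\subsection{All tasks at once}

\begin{claim}[New]
Standard generative Bayesian inference, with a suitable prior on an
enlarged family, is justified for all coordinate tasks simultaneously.
The enlarged family need not contain the truth.
\end{claim}

Put $\beta=\log(ndM)$, $\kappa=1/(\beta+2)$ and $\Lambda=\log(2mN)$. Let
$\noise q$ be the distribution obtained from $q$ by replacing each
variable, independently with probability $1/(nd)$, by a uniform value.
For a pair $i=(T,\theta)$ define the \emph{splice}
\[
S_iq=\noise(qX_{q,i}),\qquad
X_{q,i}=1+\kappa\Big(\frac{p_{\theta,T}}{q_T}-1\Big).
\]
The product $qX_{q,i}$ is a distribution in which one conditional of $q$
has been moved towards that of $p_\theta$. This is a damped conditional
version of a step of iterative proportional fitting \cite{Csiszar75}.

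A word $v=(\theta,i_1,\dots,i_k)$ of depth $k\ge0$ defines the joint model
$q_v=S_{i_k}\cdots S_{i_1}\noise p_\theta$. Give it the prior probability
$\Pi(v)\propto e^{-\Lambda k^2}$. This construction depends on the family
and on $n$, but not on the observed values.

\begin{theorem}[Standard posterior]
\label{th:bayes}
Draw $v$ from $\Pi(v\mid D)\propto\Pi(v)\prod_t q_v(r_t)$, and let
$K^*=\min\{\min_\theta\KL(P\|p_\theta),\,d\beta\}$. For every $P$,
\[
\E\max_T\exc_T(q_v)\le(\beta+2)
\bigg(\frac{16\Lambda}{n}+3\sqrt{\frac{\Lambda K^*}{n}}\bigg),
\]
where the maximum is over all $m$ coordinate tasks.
\end{theorem}

Since $\Lambda=O(d+\log N)$, polynomially many observations suffice for
all of the exponentially many tasks. The reason is that a splice which
improves a conditional also improves the joint likelihood. The posterior
therefore avoids models on which any splice would help.

\section{Examples}

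\subsection{The family must be left}

Let $x$ be a fair bit and let $c=x$ with probability $3/4$, and $c=1-x$
otherwise. The two tasks predict $c$ with $x$ observed and with $x$
missing. Let $p_1$ have the true conditional but $p_1(x=1)=3/4$, and let
$p_2$ be uniform. Then $p_1$ is exact for the first task and $p_2$ for the
second.

A posterior with weight $\alpha$ on $p_1$ is exact for the first task only
if $\alpha=1$, and for the second only if $\alpha=0$. This holds whether
we mix the joint models or their conditionals. By continuity, the sum of
the two shortfalls is bounded away from zero on $[0,1]$. No posterior on
the family itself can therefore satisfy (\ref{eq:avg}).

\subsection{The statistical cost of coherence}

\begin{theorem}
\label{th:lower}
Let $1\le k\le n$. There are problems with binary classes having
(a) one task and $2^k$ models, or (b) two models and $2^k+1$ tasks,
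in which every method that returns a joint model $\hat q$ has, for some
$P$ and $T$,
\[
\E K_T(\hat q)-\min_\theta K_T(p_\theta)\ge\frac{k}{2000\,n}.
\]
\end{theorem}

Part (a) is the classical bound, and shows that (\ref{eq:avg}) is optimal
up to logarithmic factors. In part (b), separate discriminative
posteriors achieve $(\log2)/n$ on every task. Thus, by (\ref{eq:signed}),
the worst-case cost of coherence for the worst of $m$ tasks has the exact
order $(\log m)/n$ when $\log m\le n$.

\begin{proof}
Let $r=(c,y,z)$ with $c\in\{0,1\}$, $y\in\{1,\dots,k\}$ and
$z\in\{0\}\cup\{\pm1\}^k$. Put $\gamma=\frac18\sqrt{k/n}$. Under
$P_\sigma$, $\sigma\in\{\pm1\}^k$, let $y$ be uniform, $z=0$, and
$P_\sigma(c=1\mid y)=\frac12+\gamma\sigma_y$.

Changing one sign of $\sigma$ changes the law of $D$ by a KL-divergence
of at most $(n/k)\,4\gamma^2/(\frac14-\gamma^2)\le4/15$, and hence by
less than $1/2$ in total variation. Averaging the two-point bound over
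$y$ and $\sigma$ (Assouad's argument) shows that any estimates $a_y$
satisfy, for some $\sigma$,
\begin{equation}
\label{eq:assouad}
\E\,\frac1k\sum_y\big|a_y-\tfrac12-\gamma\sigma_y\big|\ge\gamma/2 .
\end{equation}

For (a), take the family $\{P_\sigma\}$ and predict $c$ from $y$.
Pinsker's inequality and (\ref{eq:assouad}) give
$\E K_T(\hat q)\ge\gamma^2/2$ for some $\sigma$.

For (b), task $0$ predicts $1[z\ne0]$ from $y$. Task $\sigma$ predicts
$c$ from $y$ and $1[z\in\{0,\sigma\}]$. In $p_1$, the variables $y$ and
$z\in\{\pm1\}^k$ are independent and uniform, and
$p_1(c=1\mid y,z)=\frac12+\gamma z_y$. In $p_2$, $z=0$ and $(c,y)$ is
uniform. Under $P_\sigma$ we have $K_\sigma(p_1)=K_0(p_2)=0$.

Suppose that $\E K_0(\hat q)$ and $\E K_\sigma(\hat q)$ are at most
$\varepsilon\le1$ under every $P_\sigma$. Put
$a_y=\hat q(c=1\mid y,z=0)$ and $\delta_y=\hat q(z\ne0\mid y)$. Then
$k^{-1}\sum_y\delta_y\le K_0(\hat q)$, and coherence gives
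\[
\big|\hat q(c=1\mid y,z\in\{0,\sigma\})-a_y\big|\le\delta_y .
\]
By Pinsker's inequality, the left side of (\ref{eq:assouad}) is at most
$\varepsilon+\sqrt{\varepsilon/2}\le2\sqrt\varepsilon$. Hence
$\varepsilon\ge\gamma^2/16=k/(1024n)$.

Finally, in both parts, mix each model with a small multiple of the
uniform distribution to make it positive. The divergences that were zero
remain arbitrarily small.
\end{proof}

\subsection{The computational cost of coherence}

\begin{proposition}
\label{pr:hard}
Suppose that one-way functions exist. For $d$ binary variables there are
$d$ coordinate tasks and at most $d^3$ models for which no polynomial-time
method achieves both of the following: the expected average shortfall of
its output $\hat q$ is at most $1/d$ for every $P$, and all coordinate
conditionals of $\hat q$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
We encode gates as conditionals, in the manner of \cite{Cooper90}. Task
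$l$ predicts bit $l$ from the preceding bits. The family contains the
uniform model. For all $i,j<l$ it also contains the model in which bit
$l$ is the NAND of bits $i$ and $j$ with probability $1-1/d$, and the
other bits are independent and uniform.

Let $P$ be the law of the wire values, in topological order, of a NAND
circuit for a function $f$ on a uniform input. An inverter of $f$ can
sample its own training data from $P$. Each task has a model with error
at most $\log\frac d{d-1}$, so the chain rule gives
$\E\,\KL(P\|\hat q)\le1+\log4$.

Let $o$ denote the output wires, and let $V$ be the event that all gates
are correct. Since $P(V\mid o)=1$, the chain rule and data processing give
$\E_{o\sim P}[-\log\hat q(V\mid o)]\le\KL(P\|\hat q)$. By Jensen's
inequality, a sample from $\hat q(\cdot\mid o)$ contains a preimage of $o$
with probability at least $1/(4e)$. This sample can be drawn bit by bit
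from the coordinate conditionals. Hence $f$ is not one-way.
\end{proof}

\section{Discussion}

Within an incorrect family, different utilities do lead to different
posteriors, as \cite{Salojarvi08} maintains. We have shown that the
conflict comes from the restriction to the family. If the models are used
as benchmarks, one joint distribution can match the best of them task by
task, with essentially the data that one task requires.

Our two constructions keep different parts of the Bayesian scheme. The
shared posterior is normalized and exchangeable, but it lacks the
recursive form of the third axiom of \cite{Salojarvi08}. The posterior of
Theorem~\ref{th:bayes} is an ordinary one. Like the hybrid model of
\cite{Lasserre06}, it combines a conditional from one parameter value
with a margin from another. It does so repeatedly and for all tasks, and
its guarantee holds for every $P$.

One statistical question remains open. Theorem~\ref{th:main} allows a
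given draw to fail on a small fraction of the tasks.
Theorem~\ref{th:bayes} allows no exceptions, but its rate is slower and
depends on the dimension. We do not know whether $\E\max_T\exc_T$ can
always be made of order $\log(mN)/n$ up to logarithmic factors.

Neither construction is computationally efficient, and
Proposition~\ref{pr:hard} rules out a general efficient one. It would be
useful to know which families and sets of tasks admit one.

\appendix
\section{Proofs}

We use the following inequality twice. Damping a bet so that it pays for
its own variance is a known device; compare the shifted losses of
\cite{Hoeven23}.

\begin{lemma}
\label{le:damp}
Let $A\ge0$, $\rho\le A$, $\kappa=1/(A+2)$ and $X=1+\kappa(e^\rho-1)$.
Then $\kappa\rho\le1-1/X$.
\end{lemma}

\begin{proof}
For $\rho\ne0$ the claim is equivalent to
$h(\rho):=1/\rho-1/(e^\rho-1)\ge\kappa$. If $\rho>0$, then
$e^\rho-1\ge\rho+\rho^2/2$ gives $h(\rho)\ge1/(\rho+2)$. If $\rho<0$, then
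$h(\rho)=\frac12+\frac12\coth(|\rho|/2)-1/|\rho|\ge\frac12$.
\end{proof}

\subsection{The Bets Do Not Win}

\begin{proof}[Proof of Proposition~\ref{pr:forecast}]
Let $W_t$ be the weighted capital of all strategies of all pairs after
step $t$, so that $W_0=1$. Given the past, let $G(q,r)$ be the value of
$W_t$ if $q_t=q$ and $r_t=r$. It is positive and continuous in $q>0$.

Put $a=n/(n-1)$. An interval strategy has
$\sum_c g_t(c\mid x)X_t(c,x)=1$, and $q_T\le a g_t$. Its payoff therefore
has mean at most $a$ under $q$. Strategies 4 and 5 have mean at most 1.
Hence $\bar G(q):=\sum_r q(r)G(q,r)\le aW_{t-1}$.

The map
\[
q\ \longmapsto\ \frac1{n|R|}+\frac1a\,\frac{q(\cdot)\,G(q,\cdot)}{\bar G(q)}
\]
sends the compact convex set of distributions $q\ge1/(n|R|)$ continuously
into itself. By Brouwer's theorem it has a fixed point, which we take as
$q_t$. The fixed-point equation gives
$G(q_t,r)\le a\bar G(q_t)\le a^2W_{t-1}$ for every $r$. Thus
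$W_n\le a^{2n}\le(4/3)^8<10$.
\end{proof}

\subsection{Capital Bounds Divergence}

\begin{proof}[Proof of Proposition~\ref{pr:population}]
For an interval strategy $\sigma$, the function $X_t$ is determined by
$r_1,\dots,r_{t-1}$. Therefore
\[
Y_\sigma=\prod_{t=1}^n\frac{X_t(r_t)^{-1}}{\E_P X_t^{-1}}
\]
has expectation 1. Let $Y$ be the average of the $Y_\sigma$. Then
$Y_\sigma\le2n^3Y$ and $\prod_tX_t(r_t)\le6n^3W^{T,\theta}$.

Let $\rho_t$ be the function that $\sigma$ uses at step $t\in I$. By
Lemma~\ref{le:damp} with $A=1$, and by $1-y\le-\log y$,
\begin{equation}
\label{eq:master}
\frac13\sum_{t\in I}\E_P\rho_t\le-\sum_{t=1}^n\log\E_PX_t^{-1}
=\log Y_\sigma+\log\prod_tX_t(r_t)\le\ell .
\end{equation}
Thus $\sum_{t\in I}\E_P\rho_t\le3\ell=\eta B$. By definition,
$\E_P\rho_t^{s,t}=\eta(\Delta_t-\Delta_s+J(t,s))$. Strategies 1 and 2
therefore give (\ref{eq:A}) and (\ref{eq:B}).

For strategy 3 we have
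\[
\E_P\rho_t^{s,u}=\eta(\Delta_u-\Delta_s)-\E_P\log Z,\qquad
Z=\sum_cg_t\,(g_s/g_u)^\eta .
\]
So (\ref{eq:C}) follows once we show that $\E_P\log Z\le9\eta J(t,u)$.

Fix $x$ and put $y=\log(g_u/g_t)$. Then $|y|\le b$ and $\sum_cg_te^y=1$.
By the Cauchy--Schwarz and H\"older inequalities,
\[
Z^2\le\Big(\sum_cg_t^{1-2\eta}g_s^{2\eta}\Big)\sum_cg_te^{-2\eta y}
\le\sum_cg_te^{-2\eta y}.
\]
Define
\[
\phi(y)=e^{-2\eta y}-1+2\eta(e^y-1),\qquad
\psi(y)=1-e^{\eta y}+\eta(e^y-1).
\]
The inequality $\log z\le z-1$ gives
\[
2\log Z\le\sum_cg_t\phi(y),\qquad
\sum_cg_t\psi(y)\le-\log\sum_cg_t^{1-\eta}g_u^\eta .
\]
Both $\phi$ and $\psi$ vanish at 0, and their derivatives have the sign of
$y$. By Cauchy's mean value theorem, for some $y'$ between $0$ and $y$,
\[
\frac{\phi'(y)}{\psi'(y)}
=2\,\frac{1-e^{-(1+2\eta)y}}{1-e^{-(1-\eta)y}}
=2\,\frac{1+2\eta}{1-\eta}\,e^{-3\eta y'}\le4e^{3/2}<18 .
\]
Hence $\phi\le18\psi$ on $[-b,b]$. Averaging over $x$ gives
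$\E_P\log Z\le9\eta J(t,u)$.
\end{proof}

\subsection{Almost Every Forecast Is Good}

Comparison with earlier iterates also appears in the last-iterate
analysis of convex stochastic optimization \cite{Shamir13}. Here we group
the steps by the best error reached so far.

\begin{proof}[Proof of Proposition~\ref{pr:individual}]
The record $H_t=-\min_{0\le s\le t}\Delta_s$ is nondecreasing and lies in
$[0,B]$. Let epoch 0 consist of the steps $t\ge1$ with $H_t<2B/n$. For
$i\ge1$, let epoch $i$ consist of those with
$2^iB/n\le H_t<2^{i+1}B/n$. The epochs are intervals, and at most
$1+\log_2n$ of them are nonempty.

Fix a nonempty epoch $i$, say $\{t_0,\dots,t_1\}$. Put $\sigma=2^iB/n$ and
$k=\lceil B/\sigma\rceil$. Throughout the epoch, $\Delta_t\ge-2\sigma$.

For $u$ in the epoch let $k_u=\min(k,t_1-u+1)$. Apply (\ref{eq:C}) to the
interval of length $k_u$ that starts at $u$, with $s$ attaining the record
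$H_u$:
\[
\Delta_u\le-H_u+\frac B{k_u}+\frac9{k_u}\sum_{j=1}^{k_u-1}J(u+j,u).
\]
If $k_u<t_1-u+1$, then $k_u=k<n$. This forces $i\ge1$, and so
$B/k_u\le\sigma\le H_u$. In either case,
\begin{equation}
\label{eq:one}
[\Delta_u]_+\le\frac B{t_1-u+1}+9\sum_{j=1}^{k_u-1}\frac{J(u+j,u)}j .
\end{equation}

Now fix a lag $1\le j\le\min(k-1,t_1-t_0)$. Apply (\ref{eq:B}) to
$\{t_0+j,\dots,t_1\}$ and telescope:
\[
\sum_{u=t_0}^{t_1-j}J(u+j,u)
\le B+\sum_{t=t_0}^{t_0+j-1}\Delta_t-\sum_{t=t_1-j+1}^{t_1}\Delta_t
\le B+B+2\sigma j\le4B .
\]
Here we used (\ref{eq:A}) for the first sum, $\Delta_t\ge-2\sigma$ for the
second, and $j<B/\sigma$.

Summing (\ref{eq:one}) over the epoch therefore gives at most
$(B+36B)\sum_{j=1}^n1/j\le37B(1+\log n)$. It remains to sum over the
epochs.
\end{proof}

\subsection{The Propositions Imply the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Random reordering leaves the data i.i.d. Fix $(T,\theta)$, and put
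$\delta=\log\frac n{n-1}$ and $d_t=\E_P\log(g_t/q_{t,T})$. Since
$g_t\ge e^{-\delta}q_{t,T}$, we have $d_t+\delta\ge0$. Since
$g_0\ge e^{-\delta}p_{\theta,T}$,
\[
K_T(q_t)-K_T(p_\theta)=d_t+\Delta_t+\E_P\log\frac{p_{\theta,T}}{g_0}
\le(d_t+\delta)+[\Delta_t]_+ .
\]
The right side is nonnegative, so it also bounds the positive part of the
left side. Strategy 4 gives
\[
\E\sum_td_t=\E\log\prod_t\frac{g_t(r_t)}{q_{t,T}(r_t)}
\le\E\log(3W^{T,\theta})\le\E\ell .
\]
We have $n\delta\le4/3\le\ell$ and $|\Delta_t|\le b\le B$. Propositions
\ref{pr:population} and \ref{pr:individual} now yield
\begin{equation}
\label{eq:pair}
\E\big[K_T(\hat q)-K_T(p_\theta)\big]_+
\le\frac{2+222\,b(1+\log n)(1+\log_2n)}n\,\E\ell .
\end{equation}

By Jensen's inequality, $\E\log(1+Y)\le\log2$, and
\begin{equation}
\label{eq:gibbs}
\sum_{T,\theta}\nu(T,\theta)\log(1+W^{T,\theta})
\le\KL(\nu\|\mu\otimes\pi)+\log(1+W_n).
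\end{equation}
Since $W_n\le10$, the $\nu$-average of $\E\ell$ is at most
$\KL(\nu\|\mu\otimes\pi)+\log(264n^6)$. Averaging (\ref{eq:pair}) over
$\nu$ proves (\ref{eq:main}), and hence (\ref{eq:avg}).

The capital of strategy 5 is at most
$3W^{T,\theta}\le30/(\mu(T)\pi(\theta))$. Its expected logarithm equals
$n\,(\E K_T(\hat q)-K_T(p_\theta))$, which proves (\ref{eq:signed}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:missing}]
Set the payoff of every strategy of task $T$ to 1 whenever a variable of
$T$ is missing. All capitals are then computable from the observed
values. In the proof of Proposition~\ref{pr:forecast}, let $G(q,r)$ be the
next capital averaged over the next pattern. The same fixed-point argument
gives $\E[W_t\mid\text{past}]\le a^2W_{t-1}$, so $\E W_n\le10$.

Include the pattern in the expectations that normalize $Y_\sigma$. The
mean of $1-1/X_t$ is multiplied by $\omega_T$, and so is the left side of
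(\ref{eq:master}). Hence (\ref{eq:A})--(\ref{eq:C}) hold with $B/\omega_T$
in place of $B$. Likewise, strategy 4 gives
$\omega_T\E\sum_td_t\le\E\ell$. Thus (\ref{eq:pair}) holds with its left
side multiplied by $\omega_T$. Finally, (\ref{eq:gibbs}) is used only in
expectation, and $\E\log(1+W_n)\le\log11$.
\end{proof}

\subsection{The Standard Posterior Is Good for All Tasks}

\begin{proof}[Proof of Theorem~\ref{th:bayes}]
The noise operator satisfies
\[
\noise q\ge(1-1/n)\,q,\qquad (\noise q)_T\ge e^{-\beta},\qquad
\noise q\ge e^{-d\beta}.
\]
These bounds come from the events that no variable is replaced, that the
target is replaced, and that all variables are replaced. Also
$(1-1/n)^n\ge1/4$.

Write $q(D)=\prod_tq(r_t)$ and $Z=\sum_v\Pi(v)q_v(D)$, and let $k$ be the
depth of $v$. There are $N(mN)^k$ words of depth $k$. Hence the normalizing
constant of $\Pi$ lies in $[N,2N]$, and $\Pi'(v)=e^{-\Lambda k}/(2N)$ is a
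probability distribution with
$\Pi'(v)/\Pi(v)\ge\frac12e^{\Lambda k(k-1)}$.

\emph{The posterior depth is small.} We use a resolvability bound in the
style of \cite{Barron87}. Let $Z'=\sum_v\Pi'(v)q_v(D)$. By Jensen's
inequality, the posterior mean of $\log(\Pi'/\Pi)$ is at most
$\log(Z'/Z)$, and $\E\log(Z'/P(D))\le0$. Keeping a single word of depth 0
in $Z$ gives $\E\log(P(D)/Z)\le nK^*+\log(8N)$. Therefore
\[
\Lambda\,\E[k(k-1)]\le nK^*+\log(16N)\le nK^*+4\Lambda ,
\]
and so $\E k\le3+\sqrt{nK^*/\Lambda}$.

\emph{No splice helps much on the data.} Write $X_{v,i}=X_{q_v,i}$, and let
$vi$ be the word $v$ followed by $i$. Then
\[
\Pi(vi)\,q_{vi}(D)\ge\tfrac14\,\Pi(v)\,q_v(D)\,
e^{-\Lambda(2k+1)}\prod_tX_{v,i}(r_t).
\]
The words $vi$ are distinct, so the left sides sum to at most $Z$. Hence
\[
U_v=e^{-\Lambda(2k+1)}\sum_i\prod_tX_{v,i}(r_t)
\]
has posterior mean at most 4.

\emph{No splice helps much under $P$.} Put
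\[
Y_{v,i}=\prod_t\frac{X_{v,i}(r_t)^{-1}}{\E_PX_{v,i}^{-1}},\qquad
Y=\sum_{v,i}\Pi'(vi)\,Y_{v,i},
\]
so that $\E Y\le1$. Apply Lemma~\ref{le:damp} with
$\rho=\log(p_{\theta,T}/q_{v,T})\le\beta$. As in (\ref{eq:master}), for
all $v$ and all $i=(T,\theta)$,
\begin{align*}
\kappa n\big(K_T(q_v)-K_T(p_\theta)\big)
&\le\log Y_{v,i}+\log\prod_tX_{v,i}(r_t)\\
&\le\log(1+Y)+\log(1+U_v)+3\Lambda(k+1).
\end{align*}
The second line uses $\log(2N)\le\Lambda$. It is nonnegative and does not
depend on $i$, so it bounds $\kappa n\max_T\exc_T(q_v)$. Its expectation
is at most
\[
\log10+3\Lambda\big(4+\sqrt{nK^*/\Lambda}\big)
\le16\Lambda+3\sqrt{n\Lambda K^*}.
\]
Dividing by $\kappa n$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arnold98} B.~C. Arnold and D.~V. Gokhale. Distributions most
nearly compatible with given families of conditional distributions.
\emph{Test}, 7, 1998.

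\bibitem{Audibert07} J.-Y. Audibert. Progressive mixture rules are
deviation suboptimal. In \emph{NIPS}, 2007.

\bibitem{Barron87} A.~R. Barron. Are Bayes rules consistent in
information? In \emph{Open Problems in Communication and Computation}.
Springer, 1987.

\bibitem{Chernov09} A.~Chernov and V.~Vovk. Prediction with expert
evaluators' advice. arXiv:0902.4127, 2009.

\bibitem{Cooper90} G.~F. Cooper. The computational complexity of
probabilistic inference using Bayesian belief networks. \emph{Artificial
Intelligence}, 42, 1990.

\bibitem{Csiszar75} I.~Csisz\'ar. I-divergence geometry of probability
distributions and minimization problems. \emph{Annals of Probability}, 3,
1975.

\bibitem{Dwork21} C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum and
G.~Yona. Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem{Farina26} G.~Farina and J.~C. Perdomo. Defensive generation.
arXiv:2602.21390, 2026.

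\bibitem{Gopalan22} P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan and
U.~Wieder. Omnipredictors. In \emph{ITCS}, 2022.

\bibitem{Greiner97} R.~Greiner, A.~J. Grove and D.~Schuurmans. Learning
Bayesian nets that perform well. In \emph{UAI}, 1997.

\bibitem{Heckerman00} D.~Heckerman, D.~M. Chickering, C.~Meek,
R.~Rounthwaite and C.~Kadie. Dependency networks for inference,
collaborative filtering, and data visualization. \emph{Journal of Machine
Learning Research}, 1, 2000.

\bibitem{Hoeven23} D.~van der Hoeven, N.~Zhivotovskiy and
N.~Cesa-Bianchi. High-probability risk bounds via sequential predictors.
arXiv:2308.07588, 2023.

\bibitem{Lasserre06} J.~A. Lasserre, C.~M. Bishop and T.~P. Minka.
Principled hybrids of generative and discriminative models. In
\emph{CVPR}, 2006.

\bibitem{Levin76} L.~A. Levin. Uniform tests of randomness. \emph{Soviet
Mathematics Doklady}, 17, 1976.

\bibitem{Salojarvi08} J.~Saloj\"arvi, K.~Puolam\"aki, E.~Savia and
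S.~Kaski. Inference with discriminative posterior. arXiv:0807.3470, 2008.

\bibitem{Shamir13} O.~Shamir and T.~Zhang. Stochastic gradient descent
for non-smooth optimization: convergence results and optimal averaging
schemes. In \emph{ICML}, 2013.

\bibitem{Vovk05} V.~Vovk, A.~Takemura and G.~Shafer. Defensive
forecasting. In \emph{AISTATS}, 2005.

\bibitem{Wu26} Y.~Wu, F.~Zhou, J.~Zhou and G.~Lyu. Finite-query coherent
projection of black-box conditional predictions. arXiv:2610.30708, 2026.

\end{thebibliography}

\end{document}
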